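\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\serie}[1]{\{#1_n\}_n}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Boundary Perturbations of Arbitrary Size\\ for Tridiagonal and Banded Toeplitz Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual theorems on non-Hermitian perturbations of Hermitian sequences restrict the size of the perturbation. We prove theorems that restrict only its position. The spectral symbol of a bounded Hermitian tridiagonal sequence survives every change of the first and last diagonal blocks of order $o(n)$, however large the new entries are. The same holds for banded Hermitian Toeplitz matrices whose symbol has a unique minimum point, and for the Schmidt--Spitzer distribution of generic non-Hermitian banded Toeplitz matrices. For unbounded Hermitian tridiagonal sequences perturbed at one end, we determine exactly which symbols are always preserved. In the interior the opposite happens: three entries of the middle row, together with an arbitrarily small tridiagonal perturbation, can give any spectrum to the one-dimensional discrete Laplacian of odd order.
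\end{abstract}

\section{Introduction}

A \textit{matrix-sequence} is a family $\serie A$ with $A_n\in\C^{n\times n}$. A measurable function $\kappa$, defined on a set $D$ of finite positive Lebesgue measure $l(D)$, is a \textit{spectral symbol} of the sequence if
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^nF(\lambda_i(A_n))=\frac1{l(D)}\int_DF(\kappa(x))\,dx\qquad\forall F\in C_c(\C).
\]
The notation for this is $\serie A\sim_\lambda\kappa$. The discretization of a differential operator typically has a Hermitian principal part, whose symbol is known \cite{GLT}, and a non-Hermitian correction due to lower order terms and boundary conditions. The correction is discarded by means of the following result, where $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the spectral, trace and Frobenius norms.

\begin{theorem}[\cite{GS,BS}]\label{known}
Let $X_n$ be Hermitian, with $\serie X\sim_\lambda\kappa$. Then $\{X_n+Y_n\}_n\sim_\lambda\kappa$ in each of the following cases.
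\begin{itemize}
\item $\|X_n\|$ and $\|Y_n\|$ are bounded, and $\|Y_n\|_1=o(n)$.
\item $\|Y_n\|_2=o(\sqrt n)$.
\end{itemize}
\end{theorem}

Barbarino \cite{B} asked how much of these hypotheses is needed, and conjectured that $\|Y_n\|_1=o(n)$ is enough. He also showed, by an example with entries $n^{n-1}$ in positions $(1,n)$ and $(n,1)$, that a perturbation of small rank plus small norm can change the symbol, and he remarked that band conditions do not rule out counterexamples. Some limit on the size of $Y_n$ therefore seems unavoidable.

We do not study the conjecture here. We show instead that near the boundary, where the large entries of a discretization usually occur, no limit on the size is needed for wide classes of band matrices. Call
\[
Y=Y^-\oplus 0\oplus Y^+,\qquad Y^-,Y^+\in\C^{k\times k}\ \text{arbitrary},
\]
a \textit{$k$-corner perturbation}. With $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2\mathrm i)$, call $\serie X$ \textit{almost Hermitian with symbol $\kappa$} if
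\[
\sup_n\|X_n\|<\infty,\qquad \{\Re X_n\}_n\sim_\lambda\kappa,\qquad \|\Im X_n\|_1=o(n).
\]

\begin{theorem}\label{tri}
Suppose that
\begin{itemize}
\item every $X_n$ is tridiagonal, and $\serie X$ is almost Hermitian with symbol $\kappa$;
\item $Y_n$ is a $k_n$-corner perturbation, with $k_n=o(n)$.
\end{itemize}
Then $\{X_n+Y_n\}_n\sim_\lambda\kappa$.
\end{theorem}

No regularity or lower bound is required of the entries of $X_n$. In particular, the central difference matrices of $-(au')'+bu'+cu$ on $(0,1)$, with $a$ real and continuous on $[0,1]$, have the expected symbol for all locally bounded complex $b,c$, whatever their growth at the endpoints (Corollary \ref{pde}).

Far from the boundary, a single row is enough to lose all control. For a Laurent polynomial $f(w)=\sum f_sw^s$, also viewed as a function of $\theta$ through $w=e^{\mathrm i\theta}$, let $T_n(f)=[f_{j-i}]_{i,j=1}^n$. This is the transpose of the usual convention, which makes no difference to our statements.

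\begin{theorem}\label{interior}
Let $n\ge3$ be odd and $\ve>0$. Every monic polynomial of degree $n$ is the characteristic polynomial of a tridiagonal matrix whose entries outside the middle row are within $\ve$ of those of $T_n(2\cos\theta)$.
\end{theorem}

For tridiagonal perturbations of almost Hermitian tridiagonal sequences, the rows where size never matters turn out to be exactly those at distance $o(n)$ from the boundary (Corollary \ref{position}).

For wider bands Theorem \ref{tri} is false as it stands, since it fails for $T_n(2\cos2\theta)$. Call a real trigonometric polynomial \textit{simple} if one of its critical values is taken at exactly one critical point $\theta\in[-\pi,\pi)$. This is the case if the minimum is attained at a single point, and so for every nonnegative symbol with a single zero.

\begin{theorem}\label{band}
Let $f^-,f^+$ be simple real trigonometric polynomials of degree exactly $r$, and let $\ell_n\to\infty$, $\ell_n\le n/2$. Suppose that
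\begin{itemize}
\item $(X_n)_{ij}=0$ for $|i-j|>r$, and $\serie X$ is almost Hermitian with symbol $\kappa$;
\item the first and last diagonal blocks of $X_n$ of order $\ell_n$ differ from $T_{\ell_n}(f^-)$ and $T_{\ell_n}(f^+)$ by $O(e^{-\ell_n})$ in norm;
\item $Y_n$ is a $k_n$-corner perturbation, with $k_n=o(\ell_n)$.
\end{itemize}
Then $\{X_n+Y_n\}_n\sim_\lambda\kappa$. In particular, $\{T_n(f)+Y_n\}_n\sim_\lambda f$ whenever $f$ is simple and $k_n=o(n)$.
\end{theorem}

The phenomenon is not confined to Hermitian matrices. For every Laurent polynomial $f$, the eigenvalues of $T_n(f)$ have a limit distribution, found by Schmidt, Spitzer \cite{SS} and Hirschman \cite{Hi}. It can be destroyed by exponentially small perturbations \cite{BG}, but generically it withstands all corner perturbations.

\begin{theorem}\label{toep}
Let $f(w)=\sum_{s=-p}^qf_sw^s$, with $p,q\ge1$ and $f_{-p}f_q\ne0$, have $p+q$ distinct critical values on $\C\setminus\{0\}$. If $Y_n$ is a $k_n$-corner perturbation and $k_n=o(n)$, then the eigenvalues of $T_n(f)+Y_n$ and of $T_n(f)$ have the same limit distribution.
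\end{theorem}

Finally, when only one end is perturbed, the bound on $\|X_n\|$ can be replaced by a necessary and sufficient condition on the symbol.

\begin{theorem}\label{unb}
Let $\kappa$ be a real measurable function with distribution $\mu_\kappa$. The following are equivalent.
\begin{enumerate}
\item $\{X_n+Y_n\}_n\sim_\lambda\kappa$ for all Hermitian tridiagonal $\serie X\sim_\lambda\kappa$ and all $Y_n$ supported in a leading block of order $o(n)$.
\item There is no $c>0$ such that $d\mu_\kappa\ge c\,dx/(1+x^2)$ on $\R$.
\end{enumerate}
\end{theorem}

The second condition holds if $\kappa$ is integrable, or bounded on one side.

The closest earlier results concern perturbations that do not depend on $n$. Beam and Warming \cite{BW} describe the limit spectrum of banded Toeplitz matrices with fixed boundary rows, and Koekenbier and Schulz-Baldes \cite{KS} treat block Toeplitz matrices with finitely many modified entries. O'Rourke and Wood \cite{OW} allow growing rank, under bounds on the extreme singular values. Here both the order and the entries of the corners may grow, and nothing is assumed about their non-degeneracy. The difficulty is that large entries can produce exponentially accurate cancellations in the characteristic polynomial. Theorem \ref{interior} shows that such cancellations do occur, and we must exclude them at the boundary.

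Several ingredients are borrowed. Formula \eqref{widom} is a version of Widom's formula \cite{W,BG}, and the proof of Theorem \ref{interior} solves an inverse problem of the kind studied by Hochstadt \cite{Ho}. The principle that a multivalued function cannot be approximated very fast by rational functions is due to Gonchar \cite{Go}. The passage from orders of magnitude of minors to a matroid comes from Dress and Wenzel \cite{DW}. Lemma \ref{interlace} is related to the angle estimates of Baratchart, K\"ustner and Totik \cite{BKT} for zeros of orthogonal polynomials. All our results concern one-level band matrices, and we make no claim about multilevel ones.

\section{Prerequisites}

\subsection{Symbols and Potentials}

For $A\in\C^{n\times n}$ put
\[
\mu_A=\frac1n\sum_{i=1}^n\delta_{\lambda_i(A)}=\frac1{2\pi n}\Delta\log|\det(z-A)|.
\]
The relation $\serie A\sim_\lambda\kappa$ means that $\mu_{A_n}$ converges vaguely to the distribution $\mu_\kappa$ of $\kappa$. By Cauchy interlacing, deleting $o(n)$ rows and the corresponding columns does not change the limit distribution of a Hermitian sequence.

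We need the compactness theorem for subharmonic functions, which extends from plane domains to connected Riemann surfaces by using charts.

\begin{theorem}[{\cite[Theorem 4.1.9]{Hor}}]\label{compact}
Let $u_n$ be subharmonic on a connected Riemann surface and locally uniformly bounded above. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{loc}$ to a subharmonic function $u$. Along such a subsequence, $\limsup\max_Lu_n\le\max_Lu$ for every compact $L$.
\end{theorem}

Fix a scale $\ell_n\to\infty$. Let $g_n$ be holomorphic functions on a connected Riemann surface such that
\begin{equation}\label{subexp}
\max_L|g_n|\le e^{o(\ell_n)}\qquad\text{for every compact }L.
\end{equation}
We call $\serie g$ \textit{regular} if $\ell_n^{-1}\log|g_n|\to0$ in $L^1_{loc}$. We call it \textit{negligible} if for every compact $L$ there is $\delta>0$ with $\max_L|g_n|\le e^{-\delta\ell_n}$ for large $n$. Products of regular sequences are regular, and a regular sequence satisfies $\max_L|g_n|\ge e^{-o(\ell_n)}$ on every closed disc $L$.

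\begin{lemma}\label{dich}
Under \eqref{subexp}, every subsequence of $\serie g$ has a further subsequence that is regular or negligible. Consequently, if $\max_L|g_n|\ge e^{-o(\ell_n)}$ for one compact set $L$, then $\serie g$ is regular.
\end{lemma}
\begin{proof}
Apply Theorem \ref{compact} to $\ell_n^{-1}\log|g_n|$. The limit $-\infty$ gives a negligible subsequence. Any other limit $u$ is nonpositive, so by the maximum principle either $u\equiv0$ or $u<0$ everywhere. In the last case $\max_Lu<0$ by upper semicontinuity, and the subsequence is negligible.
\end{proof}

\begin{lemma}\label{conv}
Let $c_n>0$, and suppose that the functions $u_n=\frac1n\log(|\det(z-A_n)|/c_n)$ are locally uniformly bounded above on $\C$. If $u_n$ converges locally in measure to a finite function $U$ outside a closed null set, then $\mu_{A_n}\to\frac1{2\pi}\Delta U$ vaguely.
\end{lemma}
\begin{proof}
By Theorem \ref{compact}, every subsequence has a further subsequence converging in $L^1_{loc}(\C)$, and the limit must be $U$. Now take Laplacians.
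\end{proof}

\subsection{Boundary Minors}\label{minors}

Let $p,q\ge1$ and $N=p+q$. Suppose that $X_{ij}=0$ unless $-p\le j-i\le q$, and let $A=X+Y$, where $Y$ is a $k$-corner perturbation. We assume $k\ge N$, as we may by enlarging $k$, and $m:=n-2k\ge N$. Split the rows of $z-A$ into three groups.
\begin{itemize}
\item The first $k$ rows are supported in the first $k+q$ columns. Let $\pi^-(z)$ be the vector of the maximal minors of this $k\times(k+q)$ block that use its first $k-p$ columns.
\item The $m$ central rows are supported in the columns $k-p+1,\dots,n-k+q$. They form an $m\times(m+N)$ matrix
\[
K(z)=\begin{pmatrix}-C^-& z-H&-C^+\end{pmatrix},
\]
where $H$ is the central block of $X$, and $C^-,C^+$ are blocks of $X$ with $p$ and $q$ columns.
\item The last $k$ rows are supported in the last $k+p$ columns. Let $\pi^+(z)$ be the vector of the maximal minors of this block that use its last $k-q$ columns.
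\end{itemize}
The entries of $\pi^\pm$ are polynomials of degree at most $k$. One of them is the characteristic polynomial of a corner of $A$, so $\pi^\pm\not\equiv0$. Write $|\cdot|$ for the Euclidean norm and $\|\pi^\pm\|=\max_{|z|=3}|\pi^\pm(z)|$. The maximum principle gives
\begin{equation}\label{bern}
|\pi^\pm(z)|\le\|\pi^\pm\|\max\{1,|z|/3\}^k.
\end{equation}

\begin{lemma}\label{laplace}
For every $z$ there are a $p\times N$ matrix $\beta^-(z)$ and a $q\times N$ matrix $\beta^+(z)$, whose maximal minors are $\pi^-(z)$ and $\pi^+(z)$, such that the following hold.
\begin{enumerate}
\item $|\det(z-A)|\le|\pi^-|\,|\pi^+|\det(KK^*)^{1/2}\le|\pi^-|\,|\pi^+|\,(|z|+\|X\|)^m$.
\item Suppose that deleting a set $J$ of $N$ columns from $K$ leaves an invertible matrix $K_{\hat J}$. Let the columns of $\Psi$ be a basis of $\ker K$, and let $\Psi_J,\Psi^-,\Psi^+$ consist of its rows in $J$, its first $N$ rows and its last $N$ rows. Then
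\[
|\det(z-A)|=\frac{|\det K_{\hat J}|}{|\det\Psi_J|}\left|\det\begin{pmatrix}\beta^-\Psi^-\\ \beta^+\Psi^+\end{pmatrix}\right|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Row operations of determinant one bring the top $k\times(k+q)$ block to the form $\left(\begin{smallmatrix}U&*\\0&\beta\end{smallmatrix}\right)$, with $U$ of order $k-p$. Define $\beta^-$ by multiplying one row of $\beta$ by $\det U$, and define $\beta^+$ symmetrically. The first $k-p$ columns of $z-A$ vanish outside the first group of rows, and the last $k-q$ columns vanish outside the last group. Hence $|\det(z-A)|=|\det\widetilde A|$, where $\widetilde A$ is the matrix of order $m+N$ with row blocks $(\beta^-\ 0)$, $K$, $(0\ \beta^+)$.

The first claim is the Hadamard--Fischer inequality for $\widetilde A\widetilde A^*$. For the second, multiply $\widetilde A$ on the right by the matrix formed by $\Psi$ and the coordinate vectors outside $J$. Its determinant is $\pm\det\Psi_J$, and the product is block triangular after a permutation of the rows.
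\end{proof}

Suppose now that $\|X\|\le1$ and $|z|\ge2$, so that $\|(z-H)^{-1}\|\le1$. Let $J$ consist of the first $p$ and the last $q$ columns, and normalize $\Psi_J=I$. The other rows of $\Psi$ form $(z-H)^{-1}(C^-\ C^+)$, and
\[
\Psi^-=\begin{pmatrix}I_p&0\\ \Theta^-&*\end{pmatrix},\qquad
\Psi^+=\begin{pmatrix}*&\Theta^+\\0&I_q\end{pmatrix},\qquad\|\Theta^\pm\|\le1.
\]
The starred blocks are $O(2^{-m/N})$, by the Neumann series and the fact that $(H^s)_{ij}=0$ for $|i-j|>sN$. We define the \textit{boundary determinants}
\[
E^-=\det\left[\beta^-\begin{pmatrix}I_p\\ \Theta^-\end{pmatrix}\right],\qquad
E^+=\det\left[\beta^+\begin{pmatrix}\Theta^+\\ I_q\end{pmatrix}\right].
\]
By the Cauchy--Binet formula, they are holomorphic for $|z|>2$ and $E^\pm=O(|\pi^\pm|)$. By the same formula, the last determinant in Lemma \ref{laplace} is a bilinear form in $\pi^-,\pi^+$ whose coefficients are minors of $\Psi$. Replacing the starred blocks by zero turns it into $E^-E^+$. Therefore
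\begin{equation}\label{factor}
|\det(z-A)|=|\det(z-H)|\,\Bigl|E^-E^++O\bigl(2^{-m/N}|\pi^-|\,|\pi^+|\bigr)\Bigr|.
\end{equation}
The implied constants depend only on $N$.

\section{The Problem}

We first see which perturbations have to be excluded. Then we reduce Theorems \ref{tri} and \ref{band} to a lower bound for $E^\pm$.

\subsection{Some Counterexamples}\label{counter}

Let $D_j(z)=\det(z-T_j(2\cos\theta))$, so that $D_{-1}=0$, $D_0=1$ and $D_{j+1}=zD_j-D_{j-1}$. Notice that $|D_j(z)|\le(|z|+2)^j$.

The two ends may not be coupled. The matrix $T_n(2\cos\theta)+te_ne_1^T$, a variant of the example in \cite{B}, has characteristic polynomial $D_n-t$. For $t=n^n$, all its eigenvalues have modulus at least $n-2$.

An interior row can have the same effect. Let $n=a+b+1$ with $b>a\ge1$, and replace the two nonzero entries in row $a+1$ of $T_n(2\cos\theta)$ by $-t$ and $t$. The recurrence gives $D_aD_{b-1}-D_{a-1}D_b=D_{b-a-1}$, so the characteristic polynomial becomes
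\begin{equation}\label{lens}
zD_aD_b+tD_{a-1}D_b-tD_aD_{b-1}=zD_aD_b-tD_{b-a-1}.
\end{equation}
As $t\to\infty$, exactly $2a+2$ eigenvalues tend to infinity.

Folding this example moves the defect to the boundary. For $n=2a+2$, the matrix $T_n(2\cos2\theta)$ splits into two chains, on the odd and on the even indices. Set its entries $(1,2)$, $(1,3)$, $(2,1)$ equal to $t$, $-t$, $1$. The result is permutation similar to the previous matrix with $b=a+1$, so its characteristic polynomial is $zD_aD_{a+1}-t$. For $t=n^n$ all the eigenvalues again escape. Thus the hypotheses on the symbols in Theorems \ref{band} and \ref{toep} cannot be omitted.

With the help of a small perturbation, the escaping eigenvalues can be placed at will.

\begin{proof}[Proof of Theorem \ref{interior}]
Write $n=2a+1$, and let $\chi$ be the given polynomial. In $T_n(2\cos\theta)$, replace the leading block of order $a$ by a tridiagonal matrix $B$, and the three central entries of the middle row by $(\gamma,\alpha,t)$. Let $P,Q$ be the leading principal minors of $z-B$ of orders $a$ and $a-1$. The characteristic polynomial is then
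\[
\bigl((z-\alpha)P-\gamma Q\bigr)D_a-tPD_{a-1}.
\]
As $D_a$ and $D_{a-1}$ are coprime, there is $u$ with $\deg u<a$ and $\chi+uD_{a-1}=RD_a$, where $R$ is monic of degree $a+1$. Choose $P=D_a+u/t$. The characteristic polynomial equals $\chi$ if
\[
(z-\alpha)P-\gamma Q=R+tD_{a-1}.
\]
Define $\alpha$ by the division $R=(z-\alpha)P+R_t$, with $\deg R_t<a$. The remainder $R_t$ stays bounded as $t\to\infty$. For large $t$ we can therefore define $\gamma$, and a monic $Q$ of degree $a-1$, by $-\gamma Q=tD_{a-1}+R_t$. Then $(P,Q)\to(D_a,D_{a-1})$.

It remains to find $B$. Starting from $P_a=P$ and $P_{a-1}=Q$, run the Euclidean algorithm in the form $P_j=(z-\alpha_j)P_{j-1}-\gamma_{j-1}P_{j-2}$, with monic $P_j$ of degree $j$. For the pair $(D_a,D_{a-1})$ it gives $\alpha_j=0$ and $\gamma_j=1$. So it does not break down for nearby pairs, and its output is continuous there. The matrix $B$ with diagonal $(\alpha_j)$, superdiagonal $(\gamma_j)$ and ones on the subdiagonal has the required minors, and tends to $T_a(2\cos\theta)$.
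\end{proof}

\subsection{Reduction to the Boundary Determinants}

\begin{lemma}\label{crit}
Let $\serie X$ be almost Hermitian with symbol $\kappa$, with a fixed band and $\|X_n\|\le1$. Let $A_n=X_n+Y_n$ be as in Section \ref{minors}, with $k_n=o(n)$. If there are compact sets $L^\pm\subset\{|z|>2\}$ such that
\[
\max_{L^\pm}|E_n^\pm|\ge e^{-o(n)}\|\pi_n^\pm\|,
\]
then $\serie A\sim_\lambda\kappa$.
\end{lemma}
\begin{proof}
We work at the scale $n$. Put $c_n=\|\pi_n^-\|\,\|\pi_n^+\|$ and consider
\[
g_n(z)=\frac{\det(z-A_n)}{c_n\det(z-\Re H_n)}
\]
on the connected set $\C\setminus[-1,1]$. We can write
\[
K_n=(z-\Re H_n)\Bigl[(0\ \ I\ \ 0)-(z-\Re H_n)^{-1}Z_n\Bigr],\qquad Z_n=(C_n^-\ \ \mathrm i\Im H_n\ \ C_n^+),
\]
where $\|Z_n\|_1\le N+\|\Im X_n\|_1=o(n)$. The $j$-th singular value of the bracket is at most $1+\sigma_j(Z_n)/\operatorname{dist}(z,[-1,1])$. So Lemma \ref{laplace} and \eqref{bern} give
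\[
|g_n(z)|\le\max\{1,|z|/3\}^{2k_n}\exp\frac{\|Z_n\|_1}{\operatorname{dist}(z,[-1,1])},
\]
and $g_n$ satisfies \eqref{subexp}.

By Lemma \ref{dich}, the sequences $E_n^\pm/\|\pi_n^\pm\|$ are regular on $\{|z|>2\}$, and so is their product. On a closed disc $L$ in this region we thus have $\max_L|E_n^-E_n^+|\ge e^{-o(n)}c_n$, while the error term in \eqref{factor} is exponentially smaller than $c_n$. Moreover,
\[
\left|\frac{\det(z-\Re H_n)}{\det(z-H_n)}\right|=\bigl|\det\bigl(I+\mathrm i(z-H_n)^{-1}\Im H_n\bigr)\bigr|\le e^{\|\Im H_n\|_1}=e^{o(n)}\qquad(z\in L).
\]
It follows that $\max_L|g_n|\ge e^{-o(n)}$, and $\serie g$ is regular by Lemma \ref{dich}.

The eigenvalues of $\Re H_n$ lie in $[-1,1]$ and have limit distribution $\mu_\kappa$. Hence
\[
\frac1n\log\frac{|\det(z-A_n)|}{c_n}\longrightarrow\int\log|z-x|\,d\mu_\kappa(x)
\]
locally in measure outside $[-1,1]$. The left side is locally uniformly bounded above on $\C$, by Lemma \ref{laplace} and \eqref{bern}. Lemma \ref{conv} concludes the proof.
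\end{proof}

\section{Perturbation of Tridiagonal Sequences}

A corner of order $d$ can make its boundary determinant extremely small compared with its boundary minors. We show that the cancellation is over after $d$ more rows.

\begin{lemma}\label{double}
Let $X$ be tridiagonal with $\|X\|\le1$, and let $Y$ be a $d$-corner perturbation, with $d\ge1$ and $n\ge4d+2$. Form $\pi^\pm$ and $E^\pm$ with $p=q=1$ and $k=2d$. Then
\[
\|\pi^\pm\|\le2\sqrt{k+1}\,\max_{|z|=3}|E^\pm(z)|.
\]
\end{lemma}
\begin{proof}
Reversing the order of the indices exchanges the two signs, so we treat $E^-$. Let $P_j$ be the leading principal minor of $z-X-Y$ of order $j$, with $P_0=1$, and put $\gamma_j=X_{j,j+1}X_{j+1,j}$. For $d\le j\le k$, let $\rho_j(z)$ be the $(1,1)$ entry of $(z-X^{(j)})^{-1}$, where $X^{(j)}$ is the block of $X$ on the indices $j+1,\dots,n-k$. It is holomorphic for $|z|>1$ and vanishes at infinity. Also $|\gamma_j|\le1$, and $|\rho_j|\le1/2$ on $|z|=3$. For $d\le j<k$ we have
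\[
P_{j+1}=(z-X_{j+1,j+1})P_j-\gamma_jP_{j-1},\qquad
\rho_j\,(z-X_{j+1,j+1}-\gamma_{j+1}\rho_{j+1})=1.
\]
Set $E_j=P_j-\gamma_j\rho_jP_{j-1}$. The two recurrences give $E_j=\rho_jE_{j+1}$, and by definition
\[
E^-=E_k,\qquad \pi^-=(P_k,\,-X_{k,k+1}P_{k-1}).
\]
Iterating $P_j=E_j+\gamma_j\rho_jP_{j-1}$ down to the index $d$, we get
\[
P_j=F_j+P_{d-1}\prod_{i=d}^j\gamma_i\rho_i,\qquad
F_j=\sum_{s=0}^{j-d}E_{j-s}\prod_{i=j-s+1}^j\gamma_i\rho_i.
\]
On $|z|=3$ we have $|E_{j-s}|\le2^{-s}|E_j|$, and so $|F_j|\le\sum_s4^{-s}|E_j|\le\frac43|E_j|$.

We have no bound for $P_{d-1}$, but its degree is $d-1$. Therefore $P_j-F_j=O(z^{2d-2-j})$ at infinity. For $j\ge2d-1$, the Laurent series of $P_j-F_j$ contains only negative powers, so this function is orthogonal to the polynomial $P_j$ on $|z|=3$. In the normalized $L^2$ norm of the circle,
\[
\|P_j\|_{L^2}\le\|F_j\|_{L^2}\le\tfrac43\|E_j\|_{L^2}\le\tfrac43\|E_k\|_{L^2}\qquad(j=k-1,k).
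\]
Thus $\|\pi^-\|_{L^2}\le2\|E^-\|_{L^2}$. Since $\pi^-$ has degree at most $k$, the Cauchy--Schwarz inequality gives $\|\pi^-\|\le\sqrt{k+1}\,\|\pi^-\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tri}]
Rescale so that $\|X_n\|\le1$, assume $k_n\ge1$, and regard $Y_n$ as a $2k_n$-corner perturbation. Lemma \ref{double} verifies the hypothesis of Lemma \ref{crit}.
\end{proof}

\begin{corollary}\label{position}
For nonempty sets $S_n\subseteq\{1,\dots,n\}$, put $d_n=\max_{i\in S_n}\min\{i,n+1-i\}$. The following are equivalent.
\begin{enumerate}
\item $\{X_n+Y_n\}_n\sim_\lambda\kappa$ for every almost Hermitian tridiagonal $\serie X$, where $\kappa$ is its symbol, and all tridiagonal $Y_n$ supported in the rows $S_n$.
\item $d_n=o(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $d_n=o(n)$, apply Theorem \ref{tri} with $k_n=d_n+1$. Otherwise $d_n\ge\delta n$ for some $\delta>0$ and infinitely many $n$. For these $n$, pick a row that realizes $d_n$. If it is not the middle row, use \eqref{lens} or its mirror image to move $2d_n$ eigenvalues of $T_n(2\cos\theta)$ out of the disc $|z|<n$. If it is the middle row, use Theorem \ref{interior} with $\ve=1/n$ to move them all. In both cases the unperturbed matrices are within $O(1/n)$ of $T_n(2\cos\theta)$, so the first statement fails.
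\end{proof}

For the application, let $h=1/(n+1)$ and $x_j=jh$. The scaled central difference matrix $A_n$ of $-(au')'+bu'+cu$ is defined, with $u_0=u_{n+1}=0$, by
\[
(A_nu)_j=a(x_{j-1/2})(u_j-u_{j-1})+a(x_{j+1/2})(u_j-u_{j+1})+\tfrac h2b(x_j)(u_{j+1}-u_{j-1})+h^2c(x_j)u_j.
\]

\begin{corollary}\label{pde}
Let $a:[0,1]\to\R$ be continuous, and let $b,c:(0,1)\to\C$ be bounded on compact sets. Then $\serie A\sim_\lambda a(x)(2-2\cos\theta)$ on $[0,1]\times[-\pi,\pi]$. This remains true after any $o(n)$-corner perturbation.
\end{corollary}
\begin{proof}
For $b=c=0$ the matrices are Hermitian and bounded, and their symbol is the stated one \cite[Section 10.5]{GLT}. A diagonal argument gives $k_n=o(n)$ such that $h(|b(x_j)|+|c(x_j)|)\to0$ uniformly for $k_n\le j\le n+1-k_n$. The lower order terms in these rows have norm $o(1)$, so adding them leaves an almost Hermitian sequence with the same symbol. The remaining terms form a $k_n$-corner perturbation, and Theorem \ref{tri} applies.
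\end{proof}

For $b(x)=x^{-\alpha}$ and $c=0$, the convection matrix has Frobenius norm $o(\sqrt n)$ only if $\alpha<3/2$, and trace norm $o(n)$ only if $\alpha<2$. The corollary covers every $\alpha$, and also coefficients such as $\mathrm i\,e^{1/x^2}$.

\section{Perturbation of Banded Sequences}

For wider bands there are several decaying solutions, and Section \ref{counter} shows that they can cancel one another. We exclude this by analytic continuation.

\subsection{Monodromy}

Let $f(w)=\sum_{s=-p}^qf_sw^s$, with $p,q\ge1$ and $f_{-p}f_q\ne0$. If $z$ is not a critical value, the equation $f(w)=z$ has $N=p+q$ distinct nonzero roots. Fix a large $z_0$, and label the roots there so that $M=\{1,\dots,p\}$ corresponds to those in the unit disc. Let $\mathcal R$ be the connected Riemann surface of all the tuples $(z,w_1,\dots,w_N)$ obtained by continuation along paths that avoid the critical values. The \textit{monodromy group} $G$ consists of the permutations of the labels produced by closed paths, and it acts on $\mathcal R$ by automorphisms.

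Since $f$ has poles of orders $p$ and $q$ at $0$ and $\infty$, a large circle gives an element $g_\infty\in G$ that permutes $M$ in one cycle and its complement $M^c$ in another. We say that $f$ has the \textit{exchange property} if
\[
|gM\setminus M|=1\qquad\text{for some }g\in G.
\]

\begin{lemma}\label{mono}
The function $f$ has the exchange property in each of the following cases.
\begin{enumerate}
\item $f$ is a simple real trigonometric polynomial.
\item $f$ has $N$ distinct critical values on $\C\setminus\{0\}$. In this case $G$ is the full symmetric group.
\end{enumerate}
\end{lemma}
\begin{proof}
\noindent$1.)$ Let $c$ be a value taken at exactly one critical point $w_*$ of the unit circle. Go from $z_0$ to $c+\mathrm i\ve$ without meeting the real interval $f(\{|w|=1\})$. No root crosses the unit circle, so $M$ still labels the roots in the disc. Now turn once around $c$, with $\ve$ small.

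A root near a simple zero of $f-c$ returns to itself. The roots near a multiple zero off the unit circle are permuted among themselves, and all lie on the same side of the circle. The only other multiple zero is $w_*$. Near it, $f=c\pm\zeta^d$ with $d\ge2$, in a local coordinate $\zeta$ in which the unit disc is $\Im\zeta>0$. The $d$ roots of $\pm\zeta^d=\mathrm i\ve$ are shifted cyclically by one step. Those with $\Im\zeta>0$ form a nonempty proper arc in the cyclic order, so exactly one leaves the arc and exactly one enters it.

\noindent$2.)$ There are $N$ critical points, counted with multiplicity. So they are all simple, and a small loop around each critical value gives a transposition. These transpositions generate $G$, which is transitive because the plane minus finitely many points is connected. A transitive group generated by transpositions is the symmetric group.
\end{proof}

The second condition is generic. Indeed, the critical points $\xi_i$ are generically distinct, and then the Jacobian $[\xi_i^s]$ of the critical values with respect to the coefficients $f_s$ has rank $N$.

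Let $V=[w_s^{j-1}]_{j,s=1}^N$, an invertible holomorphic matrix on $\mathcal R$, and let $V_S$ consist of its columns in $S$. We use only elementary facts on matroids, all found in \cite[Chapter 1]{Ox}.

\begin{lemma}\label{matroid}
Let $f$ have the exchange property, $\ell_n\to\infty$ and $k_n=o(\ell_n)$. Let $\beta_n(z)$ be $p\times N$ matrices whose vector of maximal minors $\pi_n(z)$ is a nonzero polynomial of degree at most $k_n$. Then
\[
\det(\beta_nV_M)/\|\pi_n\|
\]
is regular on $\mathcal R$ at the scale $\ell_n$. The same holds for $q\times N$ matrices, with $M^c$ in place of $M$.
\end{lemma}
\begin{proof}
For $|S|=p$ put $c_{n,S}=\det(\beta_nV_S)/\|\pi_n\|$. By the Cauchy--Binet formula and \eqref{bern}, these functions are holomorphic on $\mathcal R$ and satisfy \eqref{subexp}. Starting from any subsequence, use Lemma \ref{dich} to pass to a further one along which each of them is regular or negligible. Let $\mathcal B$ be the family of the sets $S$ for which $c_{n,S}$ is regular. It is enough to show that $M\in\mathcal B$.

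The family $\mathcal B$ has three properties.
\begin{itemize}
\item It is nonempty. On the compact part of $\mathcal R$ above a large circle, $V^{-1}$ is bounded, so $|\pi_n(z)|/\|\pi_n\|\le C\max_S|c_{n,S}|$. The left side is at least $1$ somewhere on the circle.
\item It is invariant under $G$, because the automorphisms in $G$ permute the functions $c_{n,S}$ up to sign, according to their action on the sets $S$.
\item It satisfies the basis exchange axiom. Let $S,T\in\mathcal B$ and $s\in S\setminus T$. The Grassmann--Pl\"ucker relation for the matrix $\beta_nV$ reads
\[
c_{n,S}\,c_{n,T}=\sum_{t\in T\setminus S}\pm c_{n,S-s+t}\,c_{n,T-t+s}.
\]
The left side is regular. If no $S-s+t$ belonged to $\mathcal B$, the right side would be negligible.
\end{itemize}
So $\mathcal B$ is the set of bases of a $G$-invariant matroid of rank $p$. Denote its rank function by $\rk$.

Suppose that $\rk M<p$. Then $M$ contains a circuit. Applying the powers of $g_\infty$, we see that every element of $M$ lies on a circuit contained in $M$, so $\rk(M-s)=\rk M$ for all $s\in M$. By the exchange property, $gM=M-s+t$ for some $g\in G$, $s\in M$ and $t\notin M$. Therefore
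\[
\rk(M-s+t)=\rk M=\rk(M-s),
\]
and $t$ is in the closure of $M$. This closure is invariant under $g_\infty$, which is transitive on $M^c$, so it is the whole of $\{1,\dots,N\}$. Then $\rk M=p$, a contradiction.

The argument is symmetric in $M$ and $M^c$, since $|gM^c\setminus M^c|=|gM\setminus M|$.
\end{proof}

\subsection{Almost Hermitian Sequences}

\begin{proof}[Proof of Theorem \ref{band}]
Rescale so that $\|X_n\|\le1$ and $|f^\pm|\le1$ on the unit circle, and use Section \ref{minors} with $p=q=r$. We verify the hypothesis of Lemma \ref{crit} for $E_n^-$. The case of $E_n^+$ follows by reversing the indices, which replaces $f^+(w)$ by the simple polynomial $f^+(1/w)$.

The matrix $\Theta_n^-$ consists of the first $r$ rows of
\[
(z-H_n)^{-1}C_n^-=\sum_{s\ge0}z^{-s-1}H_n^sC_n^-.
\]
Define $\Theta$ in the same way, with $X_n$ replaced by the semi-infinite Toeplitz matrix of $f^-$. The first $r$ rows of the $s$-th term involve only entries of $X_n$ with indices at most $k_n+(s+1)r$. When this number is at most $\ell_n$, the corresponding terms of $\Theta_n^-$ and $\Theta$ differ by $O((s+1)2^{-s}e^{-\ell_n})$ for $|z|\ge2$. The other terms add up to $O(2^{-(\ell_n-k_n)/r})$. Hence $\Theta_n^--\Theta=O(e^{-\delta\ell_n})$ for some $\delta>0$.

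Let $L$ be a small closed disc around $z_0$, identified with its lift to the surface $\mathcal R$ of $f^-$. For $z\in L$ and $s\in M$, the sequence $(w_s^j)_j$ is a square summable solution of the Toeplitz recurrence. Such a solution is determined by its first $r$ values, and $\Theta$ maps these to the next $r$ values. If $V_0$ is the invertible Vandermonde matrix formed by the first $r$ rows of $V_M$, this says that $V_M=\left(\begin{smallmatrix}I\\ \Theta\end{smallmatrix}\right)V_0$. Consequently
\[
E_n^-=\frac{\det(\beta_n^-V_M)}{\det V_0}+O\bigl(e^{-\delta\ell_n}|\pi_n^-|\bigr)\qquad\text{on }L.
\]
By Lemmas \ref{mono} and \ref{matroid}, the maximum modulus of the first term on $L$ is at least $e^{-o(\ell_n)}\|\pi_n^-\|$. By \eqref{bern}, the second is at most $e^{-\delta\ell_n+o(\ell_n)}\|\pi_n^-\|$. Since $\ell_n\le n$, Lemma \ref{crit} applies. For $X_n=T_n(f)$, take $\ell_n=\lfloor n/2\rfloor$ and use Szeg\H o's theorem $\{T_n(f)\}_n\sim_\lambda f$.
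\end{proof}

The theorem also covers variable coefficients, though with smaller corners. Let $(X_n)_{ij}=a_{j-i}(i/n)$, where the $a_s$ are continuous and $\kappa(x,\theta)=\sum_{|s|\le r}a_s(x)e^{\mathrm is\theta}$ is real. Then $\serie X$ is almost Hermitian with symbol $\kappa$ \cite{GLT}. Suppose that $\kappa(0,\cdot)$ and $\kappa(1,\cdot)$ are simple and of degree $r$. Letting $\ell_n$ grow slowly enough, we can take any bounded $k_n$. If the $a_s$ are H\"older continuous with exponent $\alpha$, we can take $\ell_n=\lfloor\frac\alpha2\log n\rfloor$ and any $k_n=o(\log n)$. We do not know whether all $k_n=o(n)$ are allowed in this setting when $r\ge2$.

\subsection{Non-Hermitian Toeplitz Sequences}

Order the roots of $f(w)=z$ as $|w_{(1)}|\le\dots\le|w_{(N)}|$. The Schmidt--Spitzer set $\Lambda=\{z:|w_{(p)}|=|w_{(p+1)}|\}$ is compact, and is a finite union of analytic arcs and their endpoints \cite{SS}, \cite[Chapter 11]{BG}. In particular it has zero area.

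\begin{proof}[Proof of Theorem \ref{toep}]
Let $A_n=T_n(f)+Y_n$. In Lemma \ref{laplace} take $\Psi=[w_s^{j-1}]$, with $1\le j\le m+N$, and let $J$ be the set of the first $N$ columns. Then $K_{\hat J}$ is triangular with diagonal $-f_q$, while $\Psi_J=\Psi^-=V$ and $\Psi^+=V\diag(w_s^m)$. Laplace expansion gives
\begin{equation}\label{widom}
|\det(z-A_n)|=\frac{|f_q|^m}{|\det V|}\,\biggl|\sum_{|S|=p}\pm\det(\beta_n^-V_S)\det(\beta_n^+V_{S^c})\prod_{s\notin S}w_s^m\biggr|.
\end{equation}
By Lemma \ref{mono}, every $S$ has the form $gM$ with $g\in G$. So by Lemma \ref{matroid} all the sequences
\[
\det(\beta_n^-V_S)\det(\beta_n^+V_{S^c})/c_n,\qquad c_n=\|\pi_n^-\|\,\|\pi_n^+\|,
\]
are regular at the scale $n$. On a closed disc that avoids $\Lambda$ and the critical values, the product of the $q$ largest roots is strictly larger in modulus than any other product of $q$ roots. The corresponding term in \eqref{widom} therefore dominates the others exponentially, except on a set whose measure tends to zero. As $m/n\to1$,
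\[
\frac1n\log\frac{|\det(z-A_n)|}{c_n}\longrightarrow U(z)=\log|f_q|+\sum_{s>p}\log|w_{(s)}(z)|
\]
in measure on the disc. The left side is locally uniformly bounded above by Lemma \ref{laplace} and \eqref{bern}, so $\mu_{A_n}\to\frac1{2\pi}\Delta U$ by Lemma \ref{conv}. This limit does not depend on $\serie Y$.
\end{proof}

\section{Perturbation of Unbounded Sequences}

Without a bound on $X_n$, we cannot choose $z$ far from the spectrum. We use instead a substitute for Cauchy interlacing. For $\lambda\in\C$ define a probability measure on $\R$ by
\[
d\omega_\lambda(x)=\frac1\pi\frac{|\Im\lambda|}{|x-\lambda|^2}\,dx\quad(\lambda\notin\R),\qquad\omega_\lambda=\delta_\lambda\quad(\lambda\in\R).
\]

\begin{lemma}\label{interlace}
Let $H$ be Hermitian, let $B\in\C^{k\times k}$ with $k\ge1$, and let
\[
A=\begin{pmatrix}B&uv^*\\ vy^*&H\end{pmatrix}
\]
for arbitrary vectors $u,v,y$. If a compact interval $I$ contains $n_H(I)$ eigenvalues of $H$, then
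\[
\sum_j\omega_{\lambda_j(A)}(I)\ge n_H(I)-k.
\]
\end{lemma}
\begin{proof}
Write $v^*(z-H)^{-1}v=\widetilde D/D$ in lowest terms, with $D$ monic. Both polynomials are real, the zeros of $D$ are real and simple, and $\widetilde D$ alternates in sign on them because the residues are positive. A Schur complement gives
\[
\det(z-A)=\frac{\det(z-H)}{D}\,R,\qquad R=PD-Q\widetilde D,
\]
where $P=\det(z-B)$, and $Q=y^*\operatorname{adj}(z-B)u$ has degree at most $k-1$. The zeros of $\det(z-H)/D$ contribute equally to the two sides of the claim. It is thus enough to prove that $\sum_{R(\lambda)=0}\omega_\lambda(I)\ge s-k$, where $t_1<\dots<t_s$ are the zeros of $D$ in $I$. We may assume $s>k$ and $Q\not\equiv0$.

For $\varphi\in[0,\pi)$, let $R_\varphi$ and $Q_\varphi$ be the real parts of $e^{\mathrm i\varphi}R$ and $e^{\mathrm i\varphi}Q$ on the real line. They are nonzero polynomials for all but finitely many $\varphi$. At the points $t_i$ we have $R_\varphi Q_\varphi=-Q_\varphi^2\widetilde D$, whose signs alternate weakly. So $R_\varphi Q_\varphi$ has at least $s-1$ zeros in $I$, counted with multiplicity: add a small polynomial that makes the alternation strict, and use Hurwitz's theorem. Hence $R_\varphi$ has at least $s-k$ zeros in $I$.

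Factor $R=R_1R_2$, where $R_1$ is monic with real zeros and $R_2$ has no real zeros. The real zeros of $R_\varphi$ are those of $R_1$, together with the solutions of $\arg R_2(x)\equiv\pi/2-\varphi\pmod\pi$. These solutions are simple for all but finitely many $\varphi$, and the average over $\varphi$ of their number in $I$ is
\[
\frac1\pi\int_I\Bigl|\frac d{dx}\arg R_2(x)\Bigr|\,dx\le\sum_{R_2(\lambda)=0}\omega_\lambda(I).
\]
Adding the zeros of $R_1$ in $I$ proves the claim.
\end{proof}

The loss $k$ is optimal. In the example \eqref{lens}, with $k=a+1$, $H=T_b(2\cos\theta)$ and $I=[-2,2]$, the left side tends to $b-k$ as $t\to\infty$.

\begin{proof}[Proof of Theorem \ref{unb}]
\noindent$2.\implies1.)$ The matrix $A_n=X_n+Y_n$ has the form in Lemma \ref{interlace}, with $k=o(n)$, $v=e_1$, and $H$ a trailing block of $X_n$. So the probability measures $\widehat\mu_n=\int\omega_\lambda\,d\mu_{A_n}(\lambda)$ satisfy $\liminf\widehat\mu_n(I)\ge\mu_\kappa(I)$ for every compact interval whose endpoints are not atoms of $\mu_\kappa$. Every vague limit point of $\widehat\mu_n$ therefore dominates $\mu_\kappa$ and has mass at most one. Thus $\widehat\mu_n\to\mu_\kappa$.

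Let $\nu$ be a vague limit point of $\mu_{A_n}$. For $F\in C_c(\R)$, the function $\lambda\mapsto\int F\,d\omega_\lambda$ is continuous on $\C$ and vanishes at infinity. It follows that
\[
\int\omega_\lambda\,d\nu(\lambda)=\mu_\kappa.
\]
For $\lambda$ in a compact subset of $\C\setminus\R$, the density of $\omega_\lambda$ is at least a fixed positive multiple of $1/(1+x^2)$. By hypothesis, $\nu$ gives no mass to such a set. So $\nu$ is carried by $\R$, and the last identity reads $\nu=\mu_\kappa$.

\noindent$1.\implies2.)$ If the second statement fails, then $\mu_\kappa=c\,\omega_{\mathrm i}+(1-c)\mu'$ for some $0<c<1$ and a probability measure $\mu'$ on $\R$. We use a discrete Volterra operator. Let $m=\lfloor cn\rfloor$, and let $Z$ be the upper triangular matrix of order $m$ with $\mathrm i$ on the diagonal and $2\mathrm i$ above it. All the entries of $\Im Z$ are equal to $1$. Tridiagonalizing $\Re Z$ from the vector $(1,\dots,1)^T/\sqrt m$, we see that $Z$ is unitarily similar to $J_m+\mathrm im\,e_1e_1^T$, with $J_m$ Hermitian and tridiagonal.

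For real $x$ we get $\det(x-J_m)=\Re\det(x-Z)=\Re\,(x-\mathrm i)^m$. So the eigenvalues of $J_m$ are $\cot\frac{(2j-1)\pi}{2m}$ for $j=1,\dots,m$, and their limit distribution is $\omega_{\mathrm i}$. Let $X_n$ be the direct sum of $J_m$ and a real diagonal matrix with limit distribution $\mu'$, and let $Y_n=\mathrm im\,e_1e_1^T$. Then $\serie X\sim_\lambda\kappa$, whereas
\[
\mu_{X_n+Y_n}\longrightarrow c\,\delta_{\mathrm i}+(1-c)\mu'\ne\mu_\kappa.\qedhere
\]
\end{proof}

\end{document}
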